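# Capacity of Two-Layer Threshold Networks with Constrained Weights and Arbitrary Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The capacity of $(N-2L-1)$ threshold networks is determined up to universal constant factors when the hidden weight vectors are confined to an arbitrary set and the samples are Gaussian with an arbitrary nonsingular covariance. Hidden thresholds are real, and the lower bound requires $L\ge K\ln^3(2N)$ for a constant $K$. Under these conditions the capacity is $\Theta(L\,d(L))$, where $d(L)$ is given by the covering number and the local Gaussian width of the available directions at resolution $1/L$. The lower bound holds for all dichotomies simultaneously. For $W=2LN$ binary weights, the smallest capacity over covariances of condition number at most $\kappa^2$ is $\Theta(L+W\min\{1,L/\kappa\})$. In particular, rescaling one input can reduce the capacity from $\Theta(W)$ to $\Theta(W/N)$.**

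***Index Terms*—Binary weights, capacity, Gaussian width, metric entropy, two-layer networks.**

## I. Introduction

How much capacity does a network lose when its weights are constrained? Consider networks with $N$ inputs, $2L$ hidden threshold units, one output unit, and $W=2LN$ first-layer weights. With real weights, the capacity $C$ satisfies $\Omega(W)\le C\le O(W\ln L)$ for samples in general position [2], [3]. With weights $\pm1$ and integer thresholds, Ji and Psaltis [1] obtained $\Omega(W/\ln W)\le C\le O(W)$. Their upper bound holds for every distribution. Their lower bound assumes $L=o(N^{1/8})$ and input coordinates that are bounded, symmetric, independent, and identically distributed.

We ask how far a lower bound of this kind extends to inputs that are correlated or unequally scaled. Real weights can undo any invertible linear transformation of the inputs, but binary weights cannot. We answer the question for Gaussian inputs and real thresholds, and for every constraint on the weight vector of a hidden unit. The covariance and the constraint determine a subset $T$ of the unit sphere. Our main result is that, for $L\ge K\ln^3(2N)$,

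$$C=\Theta\big(L+L\ln\mathcal N_{1/L}+L^3\omega_{1/L}^2\big),\tag{1}$$

where $\mathcal N_r$ is the covering number of $T$ and $\omega_r$ is its local Gaussian width at radius $r$. The constants are universal. For binary weights, (1) has no logarithmic loss when the inputs are well conditioned, and it gives the exact order of the loss when they are not.

We know of no earlier theorem that determines this dependence on the covariance or on the constraint. For real weights, Sakurai [4] attained the order $W\ln L$ on specially chosen points, and memorization by deeper threshold networks is studied in [5], [6]. Replica calculations treat two-layer networks with white inputs [7], and indicate that input correlations affect the capacity of a single binary neuron [8]. Covering numbers and local widths occur together in work on hyperplane tessellations [9], [10] and universal coding [11]. They also appear in sufficient conditions for interpolation by three-layer networks [12], where they measure the data rather than the weights. Our upper bound adapts the rounding argument used for tessellations. The matching lower bound is the main contribution.

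Section II gives the definitions, and Table I collects the notation. Sections III and IV establish the lower and upper bounds. Section V evaluates them for binary, ternary, and real weights. The longer proofs are in the Appendixes.

**TABLE I. Notation**

| Symbol | Meaning |
|---|---|
| $M$, $C$ | number of samples, capacity |
| $T$ | available directions after whitening |
| $T(w,r)$ | points of $T$ within distance $r$ of $w$ |
| $\lvert v\rvert$, $\omega(V)$ | Euclidean norm, Gaussian width |
| $\gamma$ | standard Gaussian measure on $R^N$ |
| $c$, $K$ | small and large universal positive constants, which may change between occurrences |

## II. Definition of the Capacity

Fix a nonempty set $\mathcal A\subset R^N\setminus\{0\}$. A *network* is a function

$$x\mapsto\operatorname{sgn}\Big(\sum_{j=1}^{2L}a_j\operatorname{sgn}(w_j\cdot x-t_j)-t_0\Big),$$

where $w_j\in\mathcal A$, the other parameters are real, and $\operatorname{sgn}(0)=-1$. It is *paired* if $t_0=0$ and its hidden units form $L$ pairs, each with a common weight vector and output weights $+1$ and $-1$. This is the structure used in [1].

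*Definition 1. The Capacity:* Draw $M$ independent centered Gaussian samples with positive definite covariance $\Sigma$, and assign them independent uniform labels. The capacity $C$ is the largest $M$ for which some network implements the resulting dichotomy with probability at least $1/2$.

Our bounds remain valid for any allowed failure probability between $e^{-L}$ and $1/2$. They also remain valid if only paired networks are allowed.

After a change of variables, the samples have law $\gamma$ and the weight vectors belong to

$$T=\{\Sigma^{1/2}w/|\Sigma^{1/2}w|:w\in\mathcal A\}.$$

We use these coordinates in Sections III and IV. A countable dense subset of $T$ produces the same dichotomies, so measurability causes no difficulty.

*Definition 2. The Effective Dimension:* Let $\omega(V)=E\sup_{v\in V}g\cdot v$, where $g\sim\gamma$. Let $\mathcal N_r$ be the least number of sets $T(w,r)$, $w\in T$, that cover $T$, and let $\omega_r=\sup_{w\in T}\omega(T(w,r))$. For $\lambda>0$ define

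$$d(\lambda)=1+\ln\mathcal N_{1/\lambda}+\lambda^2\omega_{1/\lambda}^2 .$$

We use the following standard facts [16], [17]. A set is *$r$-separated* if distinct points have distance at least $r$.

- **(G1)** A finite $r$-separated set $V$ has $\omega(V)\ge cr\sqrt{\ln|V|}$.
- **(G2)** A $\rho$-Lipschitz function of $g$ has variance at most $\rho^2$ and is sub-Gaussian about its mean with parameter $\rho$. Consequently, if $V=V_1\cup\dots\cup V_k$ lies in a ball of radius $r$, then $\omega(V)\le\max_j\omega(V_j)+r\sqrt{2\ln k}$.
- **(G3)** A $1$-Lipschitz map does not increase Gaussian width.

*Lemma 1:* For $0<\lambda\le\lambda'$,

$$c\,d(\lambda)\le d(\lambda')\le K(\lambda'/\lambda)^2d(\lambda).$$

Moreover, $d(L)\le KN\ln(3L)$, and $d(L)\le K(1+\ln|T|)$ if $T$ is finite.

The proof is in Appendix I.

## III. Evaluation of the Lower Bound

### A. Construction of the Network

A *slab* is a set $S=\{x:t<w\cdot x\le t'\}$ with $w\in T$. A pair of hidden units can contribute $2\cdot1_S$, $-2\cdot1_S$, or zero to the output unit. It therefore suffices to write the indicator of Class 1, on the samples, as a signed sum of at most $L$ slab indicators.

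We choose the slabs one at a time and keep track of the integer residual at each sample. Each slab must contain many samples whose residuals have the same sign, and few other samples. Since the residual depends on the data, we need such a slab to exist with probability high enough for a union bound over all possible residuals.

### B. Probability of Failure for a Single Pair

Fix positive integers $n,m$, a real number $u\ge1$, and a finitely supported measure $\xi$ on $R^N$ of mass at most one. The measure represents samples that should be avoided. Put

$$\lambda=n/m,\qquad\beta=e^{-u}/\lambda .$$

Draw $n$ independent points from $\gamma$. Let $P_f$ be the probability that no slab $S$ with $\xi(S)\le\beta$ contains at least $m$ of them.

The way to find a slab depends on the scale at which $T$ is large. Call $r$ *dyadic* if $r=2^j/\lambda$ for an integer $j$. Let $r_0$ be the largest dyadic number at most $e^{-83u}/\lambda$, and let $r_1$ be the smallest one at least $e^{71u}/\lambda$. Let $H(r)$ be the logarithm of the largest size of an $r/2$-separated subset of any $T(w,r)$, $w\in T$.

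*Lemma 2:* For every $K_1\ge1$ there is a $K$, depending only on $K_1$, such that $d(\lambda)\ge Ku^3m$ implies at least one of

$$\ln\mathcal N_{r_1}\ge K_1um,\tag{2}$$

$$H(r)\ge K_1m\big(u^2+u/(\lambda r)^2\big)\quad\text{for some dyadic }r\in(r_0,r_1],\tag{3}$$

$$\lambda\omega_{r_0}\ge K_1\sqrt{um}.\tag{4}$$

In the next two lemmas, $K_1$ is a sufficiently large universal constant, $u\ge K_1$, and $\lambda\ge K_1u$.

*Lemma 3:* If (2) holds, then $P_f\le e^{-un}$.

*Lemma 4:* If (3) or (4) holds, then $P_f\le e^{-un}$.

The three lemmas are proved in Appendixes I–III. Under (2), there are so many substantially different slabs that one of them contains $m$ points. Under (3) or (4), we start with points near one hyperplane and tilt it until many of them enter a thin slab. Together the lemmas give the following.

*Theorem 1:* If $u\ge K$, $\lambda\ge Ku$, and $d(\lambda)\ge Ku^3m$, then $P_f\le e^{-un}$.

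### C. Probability of Failure for All Dichotomies

When the residual has size $\varepsilon Ld(L)$, the union bound requires $u$ of order $\ln(1/\varepsilon)$. By Lemma 1, we can then halve the residual with about $L\varepsilon^{1/4}$ slabs, apart from logarithmic terms. These costs are summable over successive halvings.

*Theorem 2:* Suppose $L\ge K\ln^3(2N)$ and $M\le cL\,d(L)$. With probability at least $1-e^{-L}$, every dichotomy of the $M$ samples is implemented by a paired network.

The proof is in Appendix IV.

## IV. Evaluation of the Upper Bound

*Theorem 3:* For all $N,L\ge1$ and $M\ge KL\,d(L)$, the probability that some network implements a random dichotomy of the samples is at most $e^{-cM}$.

*Proof:* We round the hidden units, show that few samples are affected, and count the rounded networks.

Let $r=\eta/L$, where $\eta\le1$ is a small constant. Take an $r$-net of $T$ of size $\mathcal N_r$. Divide the real line into $\lceil1/r\rceil$ intervals of equal standard Gaussian measure. A *type* consists of a net point $w_0$ and one of these intervals $(s',s'']$. A unit $(w,t)$ has this type if $w\in T(w_0,r)$ and $t\in(s',s'']$. Its rounding is $(w_0,s'')$.

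If a unit and its rounding disagree at $x$, then either $w_0\cdot x\in(s',s'']$, or

$$|(w-w_0)\cdot x|\ge|w_0\cdot x-s|\tag{5}$$

for a finite endpoint $s\in\{s',s''\}$.

Fix $w_0$ and $s$. Write $v=w-w_0$, $a_i=w_0\cdot x_i$, $b_i=\max\{|a_i-s|,r\}$, and $\psi(z)=\min\{z^2,1\}$. The number of samples satisfying (5) is at most

$$\#\{i:|a_i-s|<r\}+\sum_i\psi(v\cdot x_i/b_i).$$

Integration gives $E[(1+a_i^2)/b_i^2]\le K/r$. Also, $|v|\le r$ and $|v\cdot w_0|\le r^2/2$. Hence each term of the sum has expectation at most $Kr$.

By symmetrization and contraction [16], the expected supremum over $v$ of the centered sum is at most

$$4E\sup_v\ v\cdot\sum_i\epsilon_ix_i/b_i,$$

where the $\epsilon_i$ are independent uniform signs. Given the $a_i$ and $\epsilon_i$, the component of $\sum_i\epsilon_ix_i/b_i$ orthogonal to $w_0$ is a standard Gaussian vector in $w_0^\perp$ multiplied by $(\sum_ib_i^{-2})^{1/2}$. Its component along $w_0$ has second moment at most $KM/r$. The last display is therefore at most $K(\omega_r+r^2)\sqrt{M/r}$.

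Now fix a multiset of $2L$ types. Let $Y$ be the maximum, over units of these types, of the number of samples at which some unit disagrees with its rounding. Then

$$EY\le KL\big(Mr+(\omega_r+r^2)\sqrt{M/r}\big)\le K\eta M+K\sqrt{MLd(L)/\eta}.$$

Choose $\eta$ small and then $M/(Ld(L))$ large, so that $EY\le M/100$. Changing one sample changes $Y$ by at most one. The bounded differences inequality [17] gives $\Pr(Y>M/50)\le e^{-M/5000}$.

By Lemma 1, the number of multisets is at most $(K\mathcal N_r/\eta)^{2L}\le e^{KLd(L)}$. Thus, except with probability $e^{-M/10^4}$, every network differs from its rounding on at most $M/50$ samples.

For each multiset, the output unit produces at most $(eM/(2L+1))^{2L+1}$ dichotomies, by Sauer's lemma. A Hamming ball of radius $M/50$ has at most $2^{0.15M}$ elements. So at most $2^{M/2}$ dichotomies are implemented when $M/(Ld(L))$ is sufficiently large. Q.E.D.

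Theorems 2 and 3 prove (1).

Theorem 3 covers integer thresholds as a special case. For finite $\mathcal A$, Theorem 2 also holds with unbounded integer thresholds, with failure probability $2e^{-L}$, once all inputs are multiplied by a sufficiently large common factor. Indeed, except with probability $e^{-L}$, the projections of distinct samples on each $w\in\mathcal A$ are then more than one apart. This rescaling does not change $T$.

## V. Binary, Ternary, and Real Weights

Throughout this section, $L\ge K\ln^3(2N)$. The proofs are in Appendix V.

*Corollary 1:* Let $\mathcal A=\{\pm1\}^N$, and let the inputs be independent with standard deviations $\sigma_1\ge\dots\ge\sigma_N>0$. Then $C=\Theta(Lk_L)$, where

$$k_L=\max\Big\{k\le N:\ L\sum_{i\ge k}\sigma_i\ge\sqrt{k}\,\Big(\sum_i\sigma_i^2\Big)^{1/2}\Big\}.$$

Substitution gives three examples.

- Equal variances give $C=\Theta(W)$.
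- If $\sigma_1=\kappa\ge1$ and all other $\sigma_i=1$, then $C=\Theta\big(L+\min\{W,L^3N^2/\kappa^2\}\big)$.
- If $\sigma_i=i^{-s}$ with $s>1$, then $C=\Theta\big(\min\{W,L^{(2s+1)/(2s-1)}\}\big)$, with constants depending on $s$.

In the second example, the capacity can grow as the cube of the width. A wider network resolves smaller changes in direction, so more of the weights of each unit become useful.

*Corollary 2:* Let $\mathcal A=\{\pm1\}^N$ and $\kappa\ge1$. Over all covariances with condition number at most $\kappa^2$, diagonal or not,

$$\min_\Sigma C=\Theta\big(L+W\min\{1,L/\kappa\}\big).$$

Suppose $\ln W=o(N)$. Then a lower bound $\Omega(W/\ln W)$ holds throughout this class of inputs if and only if $\kappa=O(L\ln W)$. It improves to $\Omega(W)$ if and only if $\kappa=O(L)$.

*Corollary 3:* With unrestricted real weights and $N\ge2$, we have $C=\Theta(W\ln L)$ for every $\Sigma$. With weights in $\{0,\pm1\}$ and a diagonal covariance of condition number at most $\kappa^2$,

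$$\Omega\Big(\frac{W}{1+\ln\kappa/\ln L}\Big)\le C\le O(W).$$

For example, take $L=\lceil N^{1/10}\rceil$, which is within the range of [1], and multiply one coordinate of a white Gaussian input by $LN$. The capacities with real, ternary, and binary weights are then $\Theta(W\ln W)$, $\Theta(W)$, and $\Theta(W^{1/11})$, respectively.

## VI. Conclusion

For Gaussian inputs, real thresholds, and $L\ge K\ln^3(2N)$, each hidden unit stores $\Theta(d(L))$ labels, whatever the covariance and the weight constraint. Paired networks are always within a constant factor of the best two-layer networks. Binary weights have capacity of order $W$ whenever the width exceeds the square root of the condition number, and can lose a factor of order $N$ otherwise.

The lower bound is an existence result and does not give an efficient training algorithm. We have not determined whether the condition on $L$ can be removed.

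## Appendix I. Proofs of Lemmas 1 and 2

*Part I. Lemma 1:* Put $r=1/\lambda$ and $r'=1/\lambda'$. By (G2),

$$\omega_r\le\omega_{r'}+r\sqrt{2\ln\mathcal N_{r'}}.$$

Together with $\mathcal N_r\le\mathcal N_{r'}$, this gives the first inequality.

A maximal $r'$-separated subset of $T(w,r)$ is an $r'$-net of that set. Thus (G1) gives $\ln\mathcal N_{r'}\le\ln\mathcal N_r+K\omega_r^2/r'^2$. Together with $\omega_{r'}\le\omega_r$, this gives the second inequality.

The remaining statements follow from $\mathcal N_r\le(1+2/r)^N$, $\omega_r\le r\sqrt N$, and $\omega_r\le r\sqrt{2\ln|T|}$.

*Part II. Lemma 2:* Each $T(w,r)$ has an $r/2$-net of size at most $e^{H(r)}$. Therefore

$$\ln\mathcal N_{r/2}\le\ln\mathcal N_r+H(r),\qquad\omega_r\le\omega_{r/2}+r\sqrt{2H(r)}.$$

Suppose (2)–(4) all fail. There are $O(u)$ dyadic radii between $r_0$ and $r_1$. Summing the first inequality over $1/\lambda<r\le r_1$ gives $\ln\mathcal N_{1/\lambda}=O(K_1u^3m)$. Summing the second gives

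$$\lambda\omega_{1/\lambda}\le K_1\sqrt{um}+\sqrt{2K_1m}\sum_{r_0<r\le1/\lambda}(\lambda ru+\sqrt u)=O\big(K_1u^{3/2}\sqrt m\big).$$

Hence $d(\lambda)=O(K_1^2u^3m)$. Q.E.D.

## Appendix II. Proof of Lemma 3

Part I shows how to collect points in slabs under any distribution with bounded density relative to $\gamma$. It adds constraints one at a time, an idea used by Talagrand [13] for the binary perceptron. Part II turns this into a bound on $P_f$ by the entropy argument of correlation rounding [14].

*Part I. Collecting Points:* Let $\delta>0$ be sufficiently small, and let $\nu\le\delta^{-1}\gamma$ be a probability measure. Let $P\subset T$ be finite, with $|w\pm w'|\ge\theta$ for distinct $w,w'\in P$. Let $J$ be an integer, and suppose

$$J\theta\ge\delta^{-6},\qquad|P|\ge\delta^{-200m}.\tag{6}$$

*Claim:* There is a rule that successively produces sets $G_1,\dots,G_{Jm}$, each with $\nu(G_i)\ge1/640$. The set $G_i$ depends on arbitrary earlier choices $z_1\in G_1,\dots,z_{i-1}\in G_{i-1}$. However $z_1,\dots,z_{Jm}$ are chosen, $m$ of them lie in one slab $S$ with $\xi(S)\le\delta/J$.

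*Cells and pieces.* For each $w\in P$, divide the line into $J$ consecutive intervals, each of probability $1/J$ for $w\cdot x$ under $\nu$. A pair $(w,I)$ so obtained is a *cell*. It is *short* if $|I|\le\vartheta:=1/(\delta J)$. By (6), $\vartheta\le\theta$ and $J\ge\delta^{-6}/2$.

Put $B=\lceil\delta^{-2}\rceil$. A *piece* is a triple $p=(w,I,b)$, where $(w,I)$ is a cell and $1\le b\le B$. Let $F_p=\{x:w\cdot x\in I\}$. For a short cell, let $I_b$ be the $b$th of $B$ equal subintervals of $I$, and let $S_p=\{x:w\cdot x\in I_b\}$. A piece is *usable* if its cell is short and $\xi(S_p)\le\delta/J$.

For each $w$, we have $\nu(|w\cdot x|>\delta^{-1/2})\le\delta$. So at most $\delta J+2+2\sqrt\delta J$ of its cells are not short. Its slabs $S_p$ are disjoint, so at most $J/\delta$ of them have $\xi(S_p)>\delta/J$. Hence the fraction of pieces that are unusable is at most $4\sqrt\delta$.

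Assign a short cell with midpoint $t$ to the *bin* $\lfloor|t|/\theta\rfloor$. The intervals of one bin lie in a set of length at most $4\theta$. By the density bound, a uniform piece belongs to any given bin with probability at most $2\theta/\delta$.

*Regular tuples.* Call $(p_1,\dots,p_J)$ *regular* if

1. at most $J/4$ of its pieces are unusable;
2. $\int(\sum_j1_{F_{p_j}})^2d\nu\le20$;
3. $\sum_an_a^2\le30J^2\theta/\delta$, where $n_a$ counts its pieces in bin $a$.

For a uniform tuple, the quantities in conditions 2 and 3 have means at most $2$ and $3J^2\theta/\delta$. By Markov's inequality, at least half of all tuples are regular.

After $i$ points have been chosen, call a regular tuple *surviving* if each chosen point lies in $S_{p_j}$ for some usable $p_j$. We maintain that the surviving fraction of all tuples is at least $\frac12\delta^{5i}$. At $i=Jm$, any surviving tuple proves the claim by the pigeonhole principle.

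Suppose $i<Jm$, and let $\mu$ be uniform on the surviving tuples. Their fraction is at least $|P|^{-J/32}$, by (6). Give each piece a mass equal to its expected number of occurrences under $\mu$. The total mass is $J$.

Call a cell *overloaded* if its pieces have total mass greater than $|P|^{-1/2}$. At most a fraction $|P|^{-1/2}$ of the $J|P|$ cells are overloaded. Consequently,

$$\mu(\text{at least }J/8\text{ pieces are in overloaded cells})\le2^J|P|^{-J/16}|P|^{J/32}\le1/8.$$

So the overloaded cells have total mass at most $J/4$. Delete their pieces and all unusable pieces. The remaining masses $\alpha_p$ sum to at least $J/2$. Define

$$f=\sum_p\alpha_p1_{F_p},\qquad\tilde f=B\sum_p\alpha_p1_{S_p},\qquad U=E_\mu\Big(\sum_j1_{F_{p_j}}\Big)^2 .$$

Then $\int f\,d\nu\ge1/2$ and $\int f^2d\nu\le\int U\,d\nu\le20$. The Cauchy–Schwarz inequality gives

$$\nu(f\ge1/4)\ge1/320.\tag{7}$$

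*Comparison of $f$ and $\tilde f$.* Put $h_p=B1_{I_b}-1_I$. Then $\tilde f(x)-f(x)=\sum_p\alpha_ph_p(w\cdot x)$, where $w$ is the direction of $p$. With respect to Lebesgue measure,

$$\int h_p=0,\qquad\int|h_p|\le2\vartheta,\qquad\int h_p^2\le B\vartheta .$$

Expand $\int(\tilde f-f)^2d\gamma$ as a sum over pairs of pieces. Two pieces with the same direction contribute only if they share a cell. Since no remaining cell is overloaded, these pairs contribute at most $J|P|^{-1/2}B\vartheta\le\delta^2$.

For different directions, put $q=w\cdot w'$ and $\tau^2=1-q^2\ge\theta^2/2$. The joint density of $(w\cdot x,w'\cdot x)$ is $\phi(s,t)=e^{-Q/2}/(2\pi\tau)$, where

$$Q=s^2+(t-qs)^2/\tau^2\ge(|s|-|t|)^2/\tau^2.$$

It follows that

$$|\partial_t\phi|\le\frac{\sqrt Qe^{-Q/2}}{2\pi\tau^2}\le\frac{K}{\theta^2+(|s|-|t|)^2}.$$

Since $\int h_{p'}=0$, we may subtract from $\phi(s,t)$ its value at a fixed $t$ in the cell of $p'$. For pieces in bins $a$ and $a'$, this gives

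$$\Big|\iint h_p(s)h_{p'}(t)\phi(s,t)\,ds\,dt\Big|\le\frac{K\vartheta^3}{\theta^2(1+|a-a'|)^2}.$$

By condition 3 and Jensen's inequality, the squared masses of the bins sum to at most $30J^2\theta/\delta$. Since $\sum_{j\ge0}(1+j)^{-2}$ converges, pairs with different directions contribute at most

$$\frac{K\vartheta^3J^2}{\theta\delta}=\frac{K}{\delta^4J\theta}\le K\delta^2 .$$

Using $\nu\le\delta^{-1}\gamma$, we obtain

$$\int(\tilde f-f)^2d\nu\le K\delta.\tag{8}$$

*The next set.* Let $G_{i+1}=\{\tilde f\ge1/8,\ U\le25600\}$. By (7), (8), and Markov's inequality,

$$\nu(G_{i+1})\ge1/320-K\delta-1/1280\ge1/640.$$

For $z\in G_{i+1}$, let $Y$ count the usable pieces of a tuple whose slabs contain $z$. Then $E_\mu Y\ge1/(8B)$ and $E_\mu Y^2\le25600$. Therefore $\mu(Y\ge1)\ge cB^{-2}\ge\delta^5$. This maintains the surviving fraction and proves the claim.

*Part II. Bounding $P_f$:* A maximal $r_1$-separated subset of $T$ has at least $\mathcal N_{r_1}$ points. For each of its points $w$, at most one other lies at distance less than $r_1/2$ from $-w$. We can therefore retain at least half of them to obtain a set $P$ as in Part I, with $\theta=r_1/2$.

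Set $\delta=e^{-11u}$ and $J=\lfloor\lambda/(K_2u)\rfloor$, where $K_2$ is a large constant. If $K_1$ is sufficiently large in terms of $K_2$, then (2) gives (6), and $\delta/J\le\beta$.

Suppose $P_f>e^{-un}$. Let $X_1,\dots,X_n$ have law $\gamma^n$ conditioned on failure. This sequence is exchangeable. Let $\nu_j$ be the conditional law of $X_{j+1}$ given $X_1,\dots,X_j$, and put $D_j=E\,\mathrm{KL}(\nu_j\|\gamma)$, where $\mathrm{KL}$ denotes relative entropy. The chain rule gives $\sum_{j<n}D_j\le un$.

For $i\le j$, exchangeability gives $E[\nu_j\mid X_1,\dots,X_i]=\nu_i$. Thus

$$D_j-D_i=E\,\mathrm{KL}(\nu_j\|\nu_i)\ge0.$$

In particular, $D_j\le2u$ for $j\le n/2$.

Let $\ell=5120Jm\le5120n/(K_2u)$. The interval $[0,n/2]$ contains at least $n/(4\ell)$ consecutive blocks of length $\ell$. One of them, $[i,i+\ell]$, has $D_{i+\ell}-D_i\le8u\ell/n$. For $K_2$ large, Pinsker's inequality gives

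$$E\|\nu_j-\nu_i\|_{TV}\le\sqrt{4u\ell/n}\le1/5120\qquad(i\le j\le i+\ell).\tag{9}$$

With probability at least $1/2$, we have $\mathrm{KL}(\nu_i\|\gamma)\le4u$. On this event, the set $A=\{d\nu_i/d\gamma\le e^{10u}\}$ satisfies $\nu_i(A^c)\le(4u+1)/(10u)\le1/2$. So the claim applies to $\nu=\nu_i(\cdot\mid A)$.

On the same event, examine $X_{i+1},\dots,X_{i+\ell}$ in order. Whenever a point lies in the current set $G$, choose it and pass to the next set. Fewer than $Jm$ points are ever chosen, since otherwise the claim would supply a slab contradicting failure.

However, every current set has $\nu_i(G)\ge1/1280$. By (9), each of the $\ell$ points is chosen with probability at least $1/2560-1/5120=1/5120$. The expected number chosen is then at least $Jm$, a contradiction. Q.E.D.

## Appendix III. Proof of Lemma 4

Part I shows that a Gaussian image of a sufficiently rich set comes close to any prescribed vector. Statement (a) is a variant of the argument behind the Dvoretzky–Milman theorem [16]. Part II uses these estimates to move points into a slab.

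*Part I. Approximating a Vector:* Let $V$ be a nonempty finite set of vectors of norm at most $\rho$. Let $Z$ be a matrix with $k$ independent standard Gaussian rows. Fix $b\in R^k$ and $t\ge1$, and put $\Delta=\min_{v\in V}|Zv-b|$.

**(a)** If $|b|\le\omega(V)$, then $\Pr(\Delta>7\rho\sqrt{tk})\le e^{-tk}$.

**(b)** If $V$ is $\rho/4$-separated, $\ell$ is a positive integer, and $\ln|V|\ge K(|b|^2/\rho^2+tk\ell)$, then

$$\Pr\big(\Delta>28\cdot2^{-\ell}\rho\sqrt{tk}\big)\le2\ell e^{-tk}.$$

To prove (a), choose a unit vector $a\in R^{k+1}$ such that the first $k$ coordinates of $\omega(V)a$ equal $b$. Append an independent Gaussian row to $Z$ to obtain $\bar Z$. The vector $g=\bar Z^Ta$ is standard Gaussian and is independent of $(I-aa^T)\bar Z$. If $v_*$ maximizes $g\cdot v$ on $V$, then

$$|Zv_*-b|\le|g\cdot v_*-\omega(V)|+|(I-aa^T)\bar Zv_*|.$$

By (G2), the first term is at most $3\rho\sqrt{tk}$ and the second is at most $\rho(\sqrt k+3\sqrt{tk})$, except with total probability $3e^{-9tk/2}\le e^{-tk}$.

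To prove (b), write $Z=\sum_{j=1}^\ell s_jZ_j$, where the $Z_j$ are independent copies of $Z$, $s_j=s2^{-j}$, and $\sum_js_j^2=1$. Then $\sqrt3\le s\le2$. Put $\varepsilon_j=14s_j\rho\sqrt{tk}$. We reveal the matrices in order and construct nonempty sets $V_j\subset V$ such that

$$\Big|b-\sum_{i\le j}s_iZ_iv\Big|\le\varepsilon_j\qquad(v\in V_j).\tag{10}$$

First divide $V$ into groups of size $Q_1=\lceil\exp(K|b|^2/\rho^2)\rceil$, discarding any remainder. By (G1), each group has width at least $|b|/s_1$. Apply (a) to each group, with matrix $Z_1$ and target $b/s_1$. By Markov's inequality, at least half of the groups succeed, except with probability $2e^{-tk}$. Let $V_1$ contain one successful vector from each of these groups.

Given $V_j$, cover the ball of radius $\varepsilon_j$ in $R^k$ by $9^k$ balls of radius $\varepsilon_j/4$ with centers in that ball. Keep the vectors whose residuals in (10) lie in the most populated small ball, and call its center $b'$. Then $|b'|/s_{j+1}\le28\rho\sqrt{tk}$.

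Repeat the first step with matrix $Z_{j+1}$, target $b'/s_{j+1}$, and groups of size $Q_2=\lceil e^{Ktk}\rceil$. The new residuals have norm at most

$$\varepsilon_j/4+7s_{j+1}\rho\sqrt{tk}=\varepsilon_{j+1}.$$

The first step divides the number of vectors by at most $4Q_1$, and each later step by at most $4\cdot9^kQ_2$. The assumption on $|V|$ therefore allows all $\ell$ steps. This proves (b).

*Part II. Moving Points into a Slab:* Under (3), choose $w_0\in T$ and an $r/2$-separated subset of $T(w_0,r)$ with $e^{H(r)}$ elements. Under (4), put $r=r_0$, and choose $w_0\in T$ and a finite subset of $T(w_0,r)$ of width at least $\omega_r/2$. Put $\rho=2r$.

If $r\le1$, replace each chosen $w$ by

$$v=w/(w\cdot w_0)-w_0 .$$

Since $w\cdot w_0\ge1/2$, we have $v\perp w_0$ and $|v|\le\rho$. The inverse map $v\mapsto(w_0+v)/|w_0+v|$ is $1$-Lipschitz. So the replacement reduces neither separation nor, by (G3), width.

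If $r>1$, reset $w_0=0$ and use $v=w$. This can happen only when $\lambda<2e^{71u}$. In both cases, call the resulting set $V$.

Under (3), let $\pi$ be uniform on $V$. Under (4), let $\pi$ be the law of the maximizer of $g\cdot v$ on $V$. In the latter case,

$$\pi(V')\ge1/2\quad\Longrightarrow\quad\omega(V')\ge\omega(V)-3\rho.\tag{11}$$

Indeed, $\max_Vg\cdot v-\max_{V'}g\cdot v$ vanishes with probability at least $1/2$, and has variance at most $4\rho^2$ by (G2).

*Choosing the thresholds.* Put $R=3\sqrt u$. Divide the line into *windows* of length $D=32R/\lambda$. Divide each window into $\lceil e^{80u}\rceil$ equal intervals, whose length $h$ is at least $e^{-80u}/\lambda$. For such an interval $I$, the set

$$S(v,I)=\{x:(w_0+v)\cdot x\in I\}$$

is a slab. Call $I$ *blocked* if $\pi\{v:\xi(S(v,I))>\beta\}>1/2$.

For each $v$, at most $1/\beta$ intervals have $\xi(S(v,I))>\beta$. Thus at most $2/\beta$ intervals are blocked, and their total length is at most $2h/\beta\le e^{-78u}$.

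Call a window *good* if it meets $[-R,R]$ and contains an unblocked interval. If $|w_0|=1$, the projection $w_0\cdot x$ misses the good windows with probability at most $2e^{-9u/2}+e^{-78u}\le e^{-4u}$. If $w_0=0$, then $D>e^{-78u}$, so the window containing zero is good. In either case, at least $n/2$ points project into good windows, except with probability $2^ne^{-2un}$.

Condition on projections with this property. There are at most $2R/D+2\le\lambda/8$ good windows. We can therefore form at least $n/(8m)$ disjoint groups of $2m$ points, each projecting into a single good window. The components of the points orthogonal to $w_0$ remain independent and standard Gaussian.

*One group.* Choose an unblocked interval $I$ in the group's window, with midpoint $t_I$. Put

$$V'=\{v\in V:\xi(S(v,I))\le\beta\},\qquad b_i=t_I-w_0\cdot x_i .$$

Then $\pi(V')\ge1/2$ and $|b|\le96\sqrt{2um}/\lambda$. Apply Part I to $V'$ with $k=2m$ and $t=9u$, taking the orthogonal components of the points as the rows of $Z$.

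- Under (4), inequality (11) verifies the hypothesis of (a). Here $\rho\le2e^{-83u}/\lambda$.
- Under (3), the hypothesis of (b) holds with $\ell=\lceil250u\rceil$. Here $\rho\le4e^{71u}/\lambda$.

In both cases, except with probability $e^{-16um}$, some $v\in V'$ satisfies $|Zv-b|<h\sqrt m/2$. Fewer than $m$ coordinates of $Zv-b$ can then have absolute value at least $h/2$. So $S(v,I)$ contains at least $m$ points of the group.

The groups are conditionally independent. Hence

$$P_f\le2^ne^{-2un}+(e^{-16um})^{n/(8m)}\le e^{-un}.$$

Q.E.D.

## Appendix IV. Proof of Theorem 2

We control large residuals with an exponential potential, as in balancing games [15]. Call $y\in Z^M$ *admissible* if

$$\Phi(y):=\sum_i2^{|y_i|}\le2M.$$

Every class indicator is admissible, and every admissible vector has $\|y\|_1\le M$. Write $d=d(L)$.

*Part I. One Step:* Fix an admissible $y$ with $s=\|y\|_1>L/2$ and with $k$ nonzero entries. Put

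$$\varepsilon=s/(Ld),\qquad q=\ln(1/\varepsilon).$$

Taking the constant $c$ in the theorem small makes $q$ as large as needed and gives $2M\le se^q$. Jensen's inequality gives $k2^{s/k}\le2M\le se^q$. Hence $s/k\le2q$.

Choose, depending only on $y$, a set $\mathcal I$ of $n=\lceil k/2\rceil$ indices whose entries are nonzero and have the same sign. Then $n\ge s/(4q)$. With $K$ as in Theorem 1, set

$$u=16q,\qquad\lambda_0=L\varepsilon^{1/4}+Ku,\qquad m=\lfloor n/\lambda_0\rfloor .$$

Suppose first that $m\ge1$. Then $\lambda=n/m\ge\lambda_0$, and Lemma 1 gives $d(\lambda)\ge c\varepsilon^{1/2}d$. On the other hand, $m\le\varepsilon^{3/4}d$. For $q$ large, the hypotheses of Theorem 1 hold.

Condition on the samples outside $\mathcal I$, and apply that theorem with

$$\xi=\frac1{2M}\sum_{i\notin\mathcal I}2^{|y_i|}\delta_{x_i}.$$

Except with probability $e^{-8qk}$, some slab $S$ contains at least $m$ samples from $\mathcal I$ and satisfies

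$$\sum_{i\notin\mathcal I:\,x_i\in S}2^{|y_i|}\le2Me^{-u}m/n\le4qe^{-15q}m\le m/2.\tag{12}$$

Add $\pm1_S(x_i)$ to each $y_i$, with the sign that reduces the entries in $\mathcal I$. On $\mathcal I$, both $\Phi$ and $\|y\|_1$ decrease by at least $m$. Outside $\mathcal I$, each increases by at most $m/2$, by (12). The new vector is admissible, and $s$ has decreased by at least $m/2$.

Almost surely, the samples have distinct projections on a fixed element of $T$. A slab can then isolate any single sample. If $m=0$, use such a slab to reduce one entry, which also preserves admissibility.

In either case, $s$ decreases by at least

$$\frac n{4\lambda_0}\ge\frac{s}{16q\lambda_0}.\tag{13}$$

*Part II. All Steps:* The number of admissible vectors with given $s$ and $k$ is at most

$$\binom Mk2^k\binom{s-1}{k-1}\le\Big(\frac{2e^2Ms}{k^2}\Big)^k\le e^{2qk}.$$

Since $2qk\ge s$, the probability that Part I fails for some admissible vector is at most

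$$\sum_{s>L/2}s\,e^{-3s}\le e^{-L}.$$

Outside this event, start from any class indicator and apply Part I until $s\le L/2$. By (13), each halving of $s$ takes at most $Kq(L\varepsilon^{1/4}+q)$ steps. Throughout, $1/(2d)<\varepsilon\le c$. Summing over halvings gives at most

$$L/4+K\ln^3(2d)$$

steps when $c$ is small. By Lemma 1, $d\le KN\ln(3L)$. The assumption $L\ge K\ln^3(2N)$, with a sufficiently large constant, therefore makes the total at most $L/2$.

Remove the remaining residual with at most $L/2$ slabs, each isolating one sample. The class indicator is now a signed sum of at most $L$ slab indicators, as required in Section III-A. Q.E.D.

## Appendix V. Proofs of the Corollaries

By (1), it suffices to estimate $d(L)$.

*Part I. Corollary 1:* Normalize $\sum_i\sigma_i^2=1$, so that $T=\{(\pm\sigma_1,\dots,\pm\sigma_N)\}$. Write $k=k_L$.

By maximality, $\sum_{i>k}\sigma_i<\sqrt{k+1}/L$. Fixing the first $k$ signs divides $T$ into $2^k$ sets, each of width at most $\sqrt{k+1}/L$. Now (G1) gives $\ln\mathcal N_{1/L}\le Kk$, and (G2) gives $L\omega_{1/L}\le K\sqrt k$. Thus $d(L)\le Kk$.

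For the converse, suppose first that $\sigma_k\sqrt k\ge1/L$. The Gilbert–Varshamov bound gives at least $e^{k/8}$ sign vectors of length $k$ with pairwise Hamming distance at least $k/4$. They yield a $1/L$-separated subset of $T$, so $d(3L)\ge k/8$.

Otherwise, $\sigma_i<1/(L\sqrt k)$ for all $i\ge k$. Choose $\mathcal I\subset\{k,\dots,N\}$ with

$$\sqrt k/L\le\sum_{i\in\mathcal I}\sigma_i\le2\sqrt k/L .$$

Then $\sum_{i\in\mathcal I}\sigma_i^2\le2/L^2$. Varying only these signs gives a subset of $T$ with diameter at most $3/L$ and width at least $\sqrt{2k/\pi}/L$. So $d(L/3)\ge ck$.

In both cases, Lemma 1 gives $d(L)\ge ck$.

*Part II. Corollary 2:* Normalize the eigenvalues of $\Sigma$ to lie in $[1,\kappa^2]$, and put $\tau^2=\operatorname{tr}\Sigma$. For uniform $w\in\{\pm1\}^N$, the variable $w^T\Sigma w$ has mean $\tau^2$ and second moment at most $3\tau^4$. By the Paley–Zygmund and Markov inequalities,

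$$\mathcal U=\{w:\tau/2\le|\Sigma^{1/2}w|\le4\tau\}$$

contains at least one eighth of the cube.

Fix $w\in\mathcal U$. If $w'\in\mathcal U$ and their images in $T$ are at distance less than one, then $w'\cdot\Sigma w>\tau|\Sigma^{1/2}w|/4$. Since $|\Sigma w|\le\kappa|\Sigma^{1/2}w|$, Hoeffding's inequality shows that such $w'$ form a fraction at most $e^{-\tau^2/(32\kappa^2)}$ of the cube. Greedy selection gives a $1$-separated subset of $T$ of size at least $e^{\tau^2/(32\kappa^2)}/8$. By Lemma 1,

$$d(L)\ge c\tau^2/\kappa^2.\tag{14}$$

Similarly, $\mathcal U$ contains at least $e^{N/8}/16$ vectors with pairwise $|w\cdot w'|\le N/2$. For two of them, the distance from $\Sigma^{1/2}w$ to the line through $\Sigma^{1/2}w'$ is at least $\sqrt{3N}/2$. Their images in $T$ are therefore $\sqrt N/(5\tau)$-separated. Hence $d(15\tau/\sqrt N)\ge cN$, and Lemma 1 gives

$$d(L)\ge c\min\{N,L^2N^2/\tau^2\}.\tag{15}$$

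The larger of $\tau^2/\kappa^2$ and $L^2N^2/\tau^2$ is at least $LN/\kappa$. Together with $d(L)\ge1$, inequalities (14) and (15) prove the lower bound.

For the upper bound, $d(L)\le KN$ suffices when $\kappa\le L$. Otherwise, take independent inputs, of which $k_0=\lceil LN/\kappa\rceil$ have standard deviation $\kappa$ and the rest have standard deviation one. For $k>k_0$,

$$L\sum_{i\ge k}\sigma_i\le LN\le k_0\kappa<\sqrt k\,\Big(\sum_i\sigma_i^2\Big)^{1/2}.$$

Thus $k_L\le k_0$, and Corollary 1 applies.

*Part III. Corollary 3:* For real weights, $T$ is the whole sphere. So $\ln\mathcal N_{1/L}=\Theta(N\ln L)$ and $L^2\omega_{1/L}^2\le N$.

For ternary weights, Lemma 1 gives the upper bound. For the lower bound, divide the inputs into at most $1+\ln\kappa/\ln L$ groups, within each of which the standard deviations differ by a factor of at most $L$. Set all weights outside the largest group to zero, and apply Corollary 2 to that group. Q.E.D.
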